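# Hybrid Newton–BFGS High-index Saddle Dynamics Can Select the Wrong Morse Index

Claude

*Autonomous unpublished manuscript*

**Abstract.** High-index saddle dynamics (HiSD) is unstable at nondegenerate critical points whose Morse index differs from the prescribed index $k$. We show that the constant-step hybrid Newton–BFGS HiSD method of Yin, Zhang and Zhang can lose this property, even with exact eigenpairs. First, let the memory length be one, and let the BFGS step size be sufficiently small and no larger than the Newton step size. For every $j$ with $k<j\le d-2$, we construct an open set of $d\times d$ Hessians of index $j$, depending on the step sizes. Every critical point of a $C^2$ energy with such a Hessian locally attracts an open cone of initial points. The failure therefore occurs for quadratics and survives small perturbations of the energy. The case $k=0$ shows that scaled memoryless BFGS with a small constant step need not avoid strict saddles. Second, for arbitrary memory, including full memory, with a damped Newton step and small safeguard tolerances, we construct a strongly concave energy on $\mathbb R^{k+1}$ whose maximizer attracts an open subset of each of its neighborhoods.

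## 1 Introduction

Saddle points organize the energy landscape of a physical system. A solution landscape records them together with their connections, and is built by searches that raise or lower the Morse index [15]. Each search must therefore find a critical point of a specified index.

HiSD is designed for this purpose. It ascends along the $k$ lowest Hessian eigenvectors and descends in the remaining directions. Its stability theory has two parts: nondegenerate index-$k$ saddles are stable, and nondegenerate critical points of any other index are unstable [16]. Both parts extend to HiSD with a fixed preconditioner [5]. Saddle searches of this type can fail globally by cycling [7], but locally they select the index.

Recently, Yin, Zhang and Zhang [17] introduced a hybrid method with a Newton correction on the tracked eigenspace and a projected BFGS correction on its complement. They proved local superlinear convergence at index-$k$ saddles for full memory and unit steps, under a condition on the projected steps. Their largest computation uses limited memory and constant steps of size $10^{-2}$. Since the BFGS matrices are positive definite, the method keeps the ascent and descent directions on the correct subspaces, and one might expect the instability part of the theory to carry over. We show that it does not.

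For $k=0$, this is the question of saddle avoidance in minimization. Gradient descent and related methods avoid strict saddles from almost every initial point [6], as do the heavy-ball method [12] and a stabilized line search method [10]. The counterexamples in [10, 14] collapse an open set onto the stable manifold at an exceptional step size. Nonconvergence examples for BFGS-type methods with line searches appear in [2, 3, 9], and failure of scaled memoryless BFGS on a nonsmooth convex function is proved in [1]. We know of no published example in which a nondegenerate saddle of a quadratic attracts an open set of limited-memory BFGS (L-BFGS) trajectories.

Our contributions are the following.

1. For memory one, a sufficiently small BFGS step $\beta_2$, and a Newton step $\beta_1\in[\beta_2,1]$, critical points of any index $j$ with $k<j\le d-2$ can attract an open cone (Theorem 3.4). This holds on a $C^2$-open set of energies, which depends on the steps and contains quadratics. The BFGS matrices and their inverses stay bounded, no update is skipped, and the projected-step condition of [17] holds.

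2. For every memory length, including full memory, all $\beta_1\in(0,1)$ and $\beta_2\in(0,1]$, and small safeguard tolerances, the maximizer of a strongly concave energy on $\mathbb R^{k+1}$ can attract an open set (Theorem 4.1). For any fixed $r$, the energy can be taken arbitrarily $C^r$-close to a quadratic.

The first proof treats the normalized iteration as a dynamical system, a viewpoint developed for gradient methods in [13]. A quadratic leaves no freedom to interpolate a prescribed orbit. Instead, we show that the search direction undergoes angle doubling in the ill-conditioned limit, and we use this to assemble an attracting cycle that contracts the modes of negative curvature. The second proof borrows from [2, 9] the idea of prescribing a self-similar orbit and interpolating the energy. The additional task is to make that orbit attracting.

Section 2 recalls the methods, Sections 3 and 4 contain the two constructions, and Section 5 concludes. The technical lemmas are proved in Appendix A.

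## 2 Preliminaries

### 2.1 High-index saddle dynamics

Let $E\in C^2(\mathbb R^d)$, and let $(\lambda_i,v_i)$ be orthonormal eigenpairs of $\nabla^2E(x)$ in increasing order. Where $\lambda_k<\lambda_{k+1}$, put $P^-=\sum_{i\le k}v_iv_i^\top$ and $P^+=I-P^-$. For $k=0$, put $P^+=I$. Discrete HiSD with exact eigenvectors is the map
$$x\mapsto x+\beta P^-\nabla E(x)-\beta P^+\nabla E(x).$$

Suppose that $E\in C^3$ and that $x^*$ is a critical point with $\lambda_k<\lambda_{k+1}<0$. The map is then $C^1$ near $x^*$, and its derivative at $x^*$ has the eigenvalue $1-\beta\lambda_{k+1}>1$. By the center-stable manifold theorem, such a fixed point has a neighborhood in which only a null set of orbits can remain forever ([4, Theorem 5.1], as stated in [10, Theorem 5]). This local property fails in both examples below.

### 2.2 The hybrid Newton–BFGS method

Write $g_n=\nabla E(x^{(n)})$ and $s_n=x^{(n+1)}-x^{(n)}$. With exact eigenpairs and constant steps, the method of [17] is
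$$s_n=\beta_1\sum_{i\le k}\frac{v_i^{(n)}(v_i^{(n)})^\top g_n}{\max\{|\lambda_i^{(n)}|,\varepsilon_{\rm eig}\}}-\beta_2P_n^+G_nP_n^+g_n.\tag{2.1}$$
The projected pair
$$\sigma_n=P_{n+1}^+s_n,\qquad \eta_n=P_{n+1}^+(g_{n+1}-g_n)$$
is accepted if $\sigma_n^\top\eta_n>\mathrm{tol}_{\rm curv}\|\sigma_n\|^2$, and is discarded otherwise. An accepted pair defines the update
$$G\mapsto\Big(I-\frac{\sigma\eta^\top}{\sigma^\top\eta}\Big)G\Big(I-\frac{\eta\sigma^\top}{\sigma^\top\eta}\Big)+\frac{\sigma\sigma^\top}{\sigma^\top\eta}.\tag{2.2}$$

The full-memory version applies all accepted updates to $G_0=\gamma_0I$. The version with memory $m$ starts from $G_0=I$. It applies the latest $m$ accepted updates to $(\sigma^\top\eta/\eta^\top\eta)I$, where $(\sigma,\eta)$ is the newest pair [8]. For $k=0$ and $m=1$, this is scaled memoryless BFGS. We omit the stopping test throughout.

## 3 Robust Attraction to Saddle Points of Higher Index

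We first study the search directions with the position frozen. We then state three technical lemmas and deduce the main theorem.

### 3.1 Setting and notation

Consider a quadratic with diagonal Hessian $A$. Suppose that the previous step was parallel to $p$, with $p^\top Ap>0$, and that the current gradient is $g\neq0$. By (2.2), the memory-one direction $Gg$ is
$$F(g,p)=\gamma g+(2\tau-\tilde\tau-\gamma\tau A)p,\tag{3.1}$$
where
$$\gamma=\frac{p^\top Ap}{\|Ap\|^2},\qquad \tau=\frac{p^\top g}{p^\top Ap},\qquad \tilde\tau=\frac{(Ap)^\top g}{\|Ap\|^2}.$$
The vector $F(g,p)$ depends on $p$ only through the line $[p]$. It satisfies $g^\top F(g,p)>0$, and it is unchanged when $A$ and $g$ are multiplied by the same positive number.

Until Section 3.3, we take
$$A=\operatorname{diag}(1,\epsilon^{-2}),\qquad g=(1,S),\qquad 0<\epsilon<1,\quad S>0,$$
and iterate $p_{n+1}=F(g,p_n)$, with $p_n=(p_{n,1},p_{n,2})$. A *cycle* is a periodic solution. For a cycle of period $N$, put
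$$c=\sum_{n=1}^Np_{n,1},\qquad D=\sum_{n=1}^N(p_{n,2}-\epsilon^2Sp_{n,1}).$$
The *drift* $D$ vanishes exactly when $\sum_np_n=cA^{-1}g$, so that the average step is radial. In that case $c>0$, because every $g^\top p_n$ is positive.

An additional eigenvalue $\lambda$ of the Hessian will be governed by the recurrence
$$e_{n+1}=\mu_n(\lambda)e_n+\gamma_n(1-\tau_np_{n,1}),\qquad \mu_n(\lambda)=2\tau_n-\tilde\tau_n-\gamma_n\tau_n\lambda,\tag{3.2}$$
whose coefficients are evaluated at $p_n$. If some $\mu_n(\lambda)$ vanishes on a cycle, then (3.2) has a unique $N$-periodic solution.

The limit $\epsilon\to0$ involves the following functions, whose dependence on $S$ is suppressed:
$$K(\xi)=2\xi^2+S\xi+1,\qquad h(\xi)=\frac{K(\xi)}{\xi+S},\qquad \psi(\xi)=\frac{\xi+S}{1+\xi^2}.$$
With $h^n$ denoting the $n$th iterate of $h$, set
$$\Phi(\xi)=\lim_{n\to\infty}2^{-n}h^n(\xi),\qquad \Pi(\xi)=\frac{\prod_{n\ge1}\big(1+(2h^n(\xi)+S)^{-2}\big)^{-1/2}}{\sqrt{K(\xi)^2+(\xi+S)^2}}.$$
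Thus $\Phi$ is the Koenigs linearizing coordinate of $h$ at infinity.

### 3.2 Technical lemmas

The first lemma identifies four points from which the cycle will be built.

**Lemma 3.1 (The limiting map).** *Let $S>0$ and $R=\sqrt{1+S^2}$.*

*(i) For real $\xi\ne-S$, we have $|h^n(\xi)|\to\infty$. For $n\ge1$, both $h^n(\xi)+S$ and $2h^n(\xi)+S$ have the sign of $\xi+S$. The function $\Pi$ is positive and continuous. The function $\Phi$ is analytic in $(\xi,S)$ and has the sign of $\xi+S$. Moreover, $\partial_S\Phi<0$, and $\partial_\xi\Phi$ equals $h'(\xi)$ times a positive analytic function.*

*(ii) The points*
$$z_1=R-S,\qquad z_2=-R-S,\qquad z_3=R/\sqrt2-S,\qquad z_4=3R/5-S$$
*satisfy*
$$h'(z_1),h'(z_2)>0,\qquad h'(z_3)=0\ne h''(z_3),\qquad h'(z_4)<0,$$
$$\psi(z_2)<0<\psi(z_1),\qquad \psi'(z_1)=\psi'(z_2)=0<\psi'(z_3).$$
*For all sufficiently large $S$, they also satisfy*
$$\begin{gathered}K(z_3)<K(z_4)<0,\qquad 1<K(z_1)<K(z_2),\\ \big(K(z_t)-K(z_4)\big)\Pi(z_t)>1\quad(t=1,2).\end{gathered}\tag{3.3}$$

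The next lemma follows a direction that starts near the first axis until it returns there. We call this an *excursion*. A real triple $(\xi,S,\zeta)$ with $S,\zeta>0$ and $\xi\ne-S$ is *resonant* if $\zeta\Phi(\xi)/\pi$ is a dyadic rational. There is then a unique integer $J$ such that $2^J\zeta\Phi(\xi)$ is an odd multiple of $\pi/2$.

**Lemma 3.2 (Excursions).** *Fix a resonant triple and its integer $J$. For $(\xi,S,\zeta)$ in a sufficiently small complex neighborhood of this triple and a large integer $L$, put*
$$\epsilon=2^{-L}\zeta,\qquad T=L+J.$$
*Let $p_0$ be a positive multiple of $(1,-\epsilon^2\xi)$.*

*(i) The following functions are holomorphic and converge uniformly as $L\to\infty$:*
$$\Theta^L:=\frac{p_{T,2}}{\epsilon p_{T,1}}\to\cot\big(2^J\zeta\Phi(\xi)\big),\qquad \psi^L:=\sum_{n=1}^T(p_{n,2}-\epsilon^2Sp_{n,1})\to\psi(\xi).$$

*(ii) Let the parameters be real, and let $\lambda$ lie in a fixed bounded interval. There is a constant $C$ such that, for all large $L$, we have $\sum_{n=1}^T\|p_n\|\le C$, and every solution of (3.2) satisfies*
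$$\hat e_T=\mathcal M\hat e_0+\mathcal N,\qquad \sum_{n=1}^Te_n=\mathcal W\mathcal M\hat e_0+\mathcal N',\qquad \hat e_n:=\frac{e_n}{\|p_n\|}.\tag{3.4}$$
*The coefficients do not depend on the solution. They satisfy $\mathcal N,\mathcal N',\mathcal W\in[C^{-1},C]$ and, uniformly as $L\to\infty$,*
$$\mathcal M\to(K(\xi)-\lambda)\Pi(\xi).$$
*If $\mu_0(\lambda)=0$, then $\mathcal M=0$.*

For $\lambda=K(z_4)<0$, the four excursions play different roles in the limit. The one from $z_4$ resets $\hat e$, those from $z_1$ and $z_2$ amplify it, and the one from $z_3$ reverses its sign. The excursions from $z_1$ and $z_2$ also have drifts of opposite signs, and the critical point $z_3$ stabilizes the direction. Joining many excursions gives the following cycle.

**Lemma 3.3 (A stabilizing cycle).** *There exist $\epsilon\in(0,1)$, $S>0$, $\lambda_-<0$, $\lambda_+>1$, and a cycle of some period $N$ with these properties.*

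*(i) The $N$th iterate of $[p]\mapsto[F(g,p)]$ has derivative zero on the cycle.*

*(ii) $D=0$. When the cycle is continued in $S$ with $\epsilon$ fixed, $dD/dS>0$.*

*(iii) For $\lambda=\lambda_\pm$, we have $\prod_{n=1}^N\mu_n(\lambda)=0$, and the periodic solution of (3.2) satisfies*
$$(\lambda-1)\sum_{n=1}^Ne_n>0.$$

*(iv) $0<c<N$, and some $p_n$ is parallel to $(\omega,1)$ with $\omega<-S$.*

### 3.3 Main theorem

**Theorem 3.4 (Robust selection of a wrong index).** *Let $m=1$ and $0\le k<j\le d-2$, and fix $\varepsilon_{\rm eig},\mathrm{tol}_{\rm curv}>0$. There exists $\beta_0>0$ such that the following holds whenever $0<\beta_2<\beta_0$ and $\beta_2\le\beta_1\le1$.*

*There are a nonempty open set $\mathcal O$ of nonsingular symmetric matrices of index $j$, a nonempty open cone $\mathcal C\subset\mathbb R^d$, and constants $C>0$ and $\theta\in(0,1)$ with this property. If $E\in C^2(\mathbb R^d)$, $\nabla E(x^*)=0$ and $\nabla^2E(x^*)\in\mathcal O$, then every $x^{(0)}\in x^*+\mathcal C$ sufficiently close to $x^*$ generates a sequence with*
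$$\|x^{(n)}-x^*\|\le C\theta^n\|x^{(0)}-x^*\|.$$
*Along this sequence every pair is accepted, and*
$$\|G_n\|,\|G_n^{-1}\|\le C,\qquad \|\sigma_n\|>\tfrac12\|s_n\|,\qquad E(x^{(n+1)})-E(x^{(n)})<\tfrac12g_n^\top s_n<0.\tag{3.5}$$

*Proof.* Write $\beta=\beta_2$. With the data of Lemma 3.3, let
$$A=\operatorname{diag}(1,\epsilon^{-2},a_3,\dots,a_{d-k}),$$
where $j-k$ of the $a_i$ equal $\lambda_-$ and the others equal $\lambda_+$. Put $a_2=\epsilon^{-2}$. We first consider the quadratic with Hessian
$$H_\beta=\frac{\alpha}{\beta}\operatorname{diag}(2\lambda_-I_k,A),\tag{3.6}$$
where $\alpha\in(\epsilon^2,1)$ is chosen in Step 2. Its index is $j$, and the method tracks the first $k$ coordinates.

Write $x=(u,w)$ accordingly, and put $\bar g=Aw$. For small $\beta$, the eigenvalue safeguard is inactive, and all pairs with $\sigma$ close in direction to the first coordinate plane of $w$ are accepted. After the first iteration, the method therefore reads
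$$p^+=F(\bar g,p),\qquad \bar g^+=\bar g-\beta Ap^+,\qquad u^+=(1-\beta_1)u.\tag{3.7}$$
This system does not involve $\alpha$.

*Step 1: an attracting periodic ray.* By homogeneity, (3.7) induces a map of the variables $y=(\bar g_i/\bar g_1)_{i\ge2}$ and $\phi=[p]$. Computing $p^+$ from $\bar g=(1,y)$, we obtain
$$y_i^+=y_i-\beta(a_ip_i^+-y_ip_1^+)+O(\beta^2),\tag{3.8}$$
where subscripts denote components. Near the cycle of Lemma 3.3, the $N$th iterate thus has the form
$$(y,\phi)\mapsto\big(y+\beta V(y,\phi,\beta),\ \Psi(y,\phi,\beta)\big),\tag{3.9}$$
with $V$ and $\Psi$ analytic. At $\beta=0$ and $y=(S,0,\dots,0)$, the cycle gives $\Psi=\phi$, and $D=0$ gives $V=0$.

We linearize at this point. The system commutes with the reflection of each coordinate $i\ge3$, so these coordinates decouple from one another and from the first two. By (3.1), to first order,
$$p_i^+=\gamma y_i+\mu(a_i)p_i\quad(i\ge3).$$
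Lemma 3.3(i) and (iii) therefore give $\Psi_\phi=0$.

Since $p_1^+=\gamma+\mu(1)p_1$, we also have
$$a_ip_i^+-y_ip_1^+=\mu(a_i)(a_ip_i-y_ip_1)+y_i(a_i-1)\gamma(1-\tau p_1).$$
On the continued cycle, the bracket in (3.8) consequently equals $y_i(a_i-1)e_n$ to first order, where $e_n=e_n(a_i)$ is the periodic solution of (3.2). Hence
$$V_y+V_\phi\Psi_y=-\operatorname{diag}\Big(\epsilon^{-2}\frac{dD}{dS},\ \Big((a_i-1)\sum_ne_n(a_i)\Big)_{i\ge3}\Big).\tag{3.10}$$
All diagonal entries of this matrix are negative by Lemma 3.3.

The implicit function theorem, applied to $V=0$ and $\Psi=\phi$, gives a fixed point of (3.9) for small $\beta>0$. By uniqueness and symmetry, it lies in the first coordinate plane. At $\beta=0$, the Jacobian of (3.9) is
$$\begin{pmatrix}I&0\\ \Psi_y&0\end{pmatrix}.$$
For small $\beta$, its eigenvalues are thus either $o(1)$ or $1+\beta\chi+o(\beta)$, where $\chi$ is an eigenvalue of (3.10). All of them lie inside the unit disk.

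Over one period, $w$ is multiplied by $\varrho=1-c\beta+O(\beta^2)$. Since $0<c<N$ and $\beta\le\beta_1\le1$,
$$(1-\beta_1)^N\le(1-\beta)^N<\varrho<1.$$
The fixed point therefore remains attracting when the variable $u/\bar g_1$ is included.

*Step 2: the first iteration.* By Lemma 3.3(iv), the periodic orbit for small $\beta$ contains a state $\bar g=(1,S')$, $[p]=[(\omega,1)]$ with $\omega<-S'<0$. Here we omit zero coordinates. Choose
$$\alpha=\frac{1-\omega S'}{\epsilon^{-2}-\omega S'}\in(\epsilon^2,1),\qquad \bar g^{(0)}=\frac{(1,1/\omega)}{1-\alpha},\qquad u^{(0)}=0.$$
Since $G_0=I$, the first step is $-\alpha\bar g^{(0)}$, which is parallel to $(\omega,1)$. It gives
$$\bar g^{(1)}=(I-\alpha A)\bar g^{(0)}=(1,S').$$
This reference orbit thus satisfies $x^{(n+N)}=\varrho x^{(n)}$ for $n\ge1$.

On this orbit, $\sigma_n=s_n$ and $g_n^\top s_n<0$. Also $g_{n+1}^\top s_n<0$. For $n=0$ this follows from $1+S'/\omega>0$, and for $n\ge1$ it follows by continuity from $\beta=0$. The change of a quadratic energy is $\frac12(g_n+g_{n+1})^\top s_n$, so (3.5) holds on the reference orbit.

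*Step 3: perturbation.* While pairs are accepted, the method is a map
$$\mathcal F_E:(x^{(n-1)},x^{(n)})\mapsto(x^{(n)},x^{(n+1)}).$$
For the quadratic (3.6), this map is positively homogeneous, and $Z=(x^{(1)},x^{(2)})$ satisfies $\mathcal F_E^N(Z)=\varrho Z$. The map that $\mathcal F_E^N$ induces on rays factors through $(y,\phi,u/\bar g_1)$. Its nonzero eigenvalues at $Z$ are therefore those found in Step 1.

Hence $Z/\|Z\|$ has a compact neighborhood $\mathcal B$ in the unit sphere whose rays are mapped into its interior, and on which $\|\mathcal F_E^N\|<1$. We take $\mathcal B$ so small that the curvature test and (3.5) hold strictly during these $N$ steps. The first two steps send a compact neighborhood of the initial ray into the interior of the cone over $\mathcal B$, with the same strict inequalities.

The spectral gap $2\lambda_-<\lambda_-$ makes each step depend continuously on the gradient and Hessian. These finitely many strict conditions on compact sets therefore persist under small $C^2$ perturbations of the energy on a fixed ball.

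Finally, the method commutes with the rescaling
$$E\mapsto t^{-2}\big(E(x^*+t\,\cdot)-E(x^*)\big).$$
As $t\to0$, the rescaled energy converges in $C^2_{\rm loc}$ to the quadratic with Hessian $\nabla^2E(x^*)$. Let $\mathcal O$ be a small neighborhood of $H_\beta$. If $\nabla^2E(x^*)\in\mathcal O$, then the part of the cone over $\mathcal B$ near its vertex is invariant under $\mathcal F_E^N$, and norms contract there by a fixed factor. Induction proves the theorem. ∎

**Remark 3.5.** A nondegenerate critical point persists under $C^2$-small perturbations, so the energies in Theorem 3.4 form an open set. The basin has positive lower density at $x^*$. The second inequality in (3.5) is the projected-step condition of [17], and the third is the Armijo condition. Neither condition restores index selection.

**Remark 3.6.** The condition number of (3.6) does not depend on $\beta_2$, but its norm is of order $1/\beta_2$. This scale is used to place the first, unscaled gradient step on the cycle and to clear the safeguard thresholds. The later steps (3.7) do not depend on it. The proof gives no useful numerical bound for the condition number, for $\beta_0$, or for the aperture of the cone.

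## 4 Attraction to a Maximum for Every Memory Length

We now use the rotation of the tracked subspace. A step along that subspace contributes to the projected secant pair, much as normal steps do in reduced Hessian methods [11]. The measured curvature can then be positive although the Hessian is negative definite. We show that the resulting update can cancel the instability.

Given $\beta_1\in(0,1)$, $\beta_2\in(0,1]$ and $\gamma_0>0$, let $\Gamma$ be the positive root of
$$\beta_2^2\gamma_0(1+\Gamma)(1+2\Gamma/\beta_1)=(1+\beta_2\gamma_0)(1+\beta_2\Gamma).\tag{4.1}$$
This root exists and is unique, because the left side is a convex quadratic that is smaller than the right side at $\Gamma=0$. For limited memory, take $\gamma_0=1$.

**Theorem 4.1 (An attracting maximum).** *Let $k\ge1$ and $r\ge3$ be integers, and let $\beta_1,\beta_2,\gamma_0$ be as above. Suppose that $\varepsilon_{\rm eig}\le1$ and $\mathrm{tol}_{\rm curv}<\min\{1/\gamma_0,1/\Gamma\}$. There is an arbitrarily $C^r$-small, compactly supported perturbation $E$ of*
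$$-\|u\|^2-\tfrac12w^2,\qquad (u,w)\in\mathbb R^k\times\mathbb R,$$
*with the following properties. The energy $E$ is strongly concave and has maximizer $0$. Every neighborhood of $0$ contains a nonempty open set of initial points from which the method with prescribed index $k$ remains in that neighborhood and converges to $0$. This holds for full memory and for every memory length $m\ge1$, and all pairs are accepted.*

*Proof.* It suffices to treat $k=1$. Additional terms $-u_i^2$ give tracked coordinates that contract by $1-\beta_1$ and do not enter the projected pairs.

Put $\rho=1-\beta_1$ and $\nu=r+1$. Near the origin, we take
$$E(u,w)=-u^2-\tfrac12w^2+w\varphi(u).$$
Here $\varphi(u)=0$ for $u\le0$, and $\varphi(u)=u^\nu\Xi(\log u)$ for $u>0$, with $\Xi$ smooth and of period $2\log(1/\rho)$. Then $\varphi\in C^r$. Cutting off $w\varphi(u)$ at a small radius $t$ gives a perturbation of $C^r$ norm $O(t^2)$.

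*Step 1: the leading-order iteration.* The range of $P^+$ is a line, so we regard $P^+\nabla E$, $\sigma$, $\eta$ and $P^+GP^+$ as scalars $g$, $\sigma$, $\eta$ and $G$. After an accepted pair, the secant equation gives $G^+=\sigma/\eta$ for every memory length.

Suppose that $u>0$ is small, $w=O(u^\nu)$ and $G=O(1)$. The lower eigenvalue is $-2+O(u^{2\nu-2})$. The unit eigenvectors are $(1,-\varphi')$ and $(\varphi',1)$, with componentwise relative errors $O(u^{2\nu-2})$. Put $\Delta=u(\varphi'(u)-\varphi'(\rho u))$. Substitution into (2.1) gives
$$\begin{aligned}
g&=\varphi(u)-2u\varphi'(u)-w, & u^+&=\rho u,\\
w^+&=w+\beta_1u\varphi'(u)-\beta_2Gg, & \sigma&=\beta_1\Delta-\beta_2Gg,\\
\eta&=g^+-g-2\Delta, & G^+&=\sigma/\eta,
\end{aligned}\tag{4.2}$$
where $+$ marks the next iterate. The error is $O(u^{2\nu-1})$ in $u^+$, and $O(u^{3\nu-2})$ in $g$, $w^+$, $\sigma$ and $\eta$. Without these errors, (4.2) is invariant under $(u,w,G)\mapsto(\rho^2u,\rho^{2\nu}w,G)$.

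*Step 2: a self-similar orbit of (4.2).* Prescribe
$$u_n=\rho^n,\qquad (g_{2i},G_{2i})=(0,\gamma_0),\qquad (g_{2i+1},G_{2i+1})=(\rho^{2i\nu},\Gamma).$$
The equations $\sigma_n=G_{n+1}\eta_n$ hold if
$$\Delta_n=\frac{G_{n+1}(g_{n+1}-g_n)+\beta_2G_ng_n}{\beta_1+2G_{n+1}}.$$
The resulting $\eta_n$ are nonzero, since
$$\eta_0=\frac{\beta_1}{\beta_1+2\Gamma},\qquad \eta_1=-\frac{\beta_1+2\beta_2\Gamma}{\beta_1+2\gamma_0},\qquad \eta_{n+2}=\rho^{2\nu}\eta_n.$$
Now define successively
$$\varphi'(u_n)=\sum_{i\ge n}\frac{\Delta_i}{u_i},\qquad w_n=\sum_{i\ge n}\big(\beta_2G_ig_i-\beta_1u_i\varphi'(u_i)\big),$$
$$\varphi(u_n)=g_n+w_n+2u_n\varphi'(u_n).$$
The series converge geometrically. Replacing $n$ by $n+2$ multiplies the prescribed values of $\varphi$ and $\varphi'$ by $\rho^{2\nu}$ and $\rho^{2\nu-2}$, respectively. A periodic $\Xi$ that matches the four conditions at $u_0$ and $u_1$ therefore matches all of them. This gives an exact orbit of (4.2).

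*Step 3: attraction.* At fixed $u$, the variations satisfy $\delta g_n=-\delta w_n$ and $\delta\sigma_n=-\delta\eta_n=\delta w_{n+1}-\delta w_n$. Hence
$$\delta w_{n+1}=(1+\beta_2G_n)\delta w_n-\beta_2g_n\delta G_n,\qquad \delta G_{n+1}=\frac{1+G_{n+1}}{\eta_n}(\delta w_{n+1}-\delta w_n).$$
Since $g_0=0$, the variation $\delta G_0$ has no effect. By (4.1),
$$\delta w_2=\Big[(1+\beta_2\Gamma)(1+\beta_2\gamma_0)-\frac{\beta_2^2\gamma_0(1+\Gamma)}{\eta_0}\Big]\delta w_0=0.$$

At level $i$, use the variables $U=\rho^{-2i}u$, $W=\rho^{-2i\nu}w$ and $G$. Two steps of (4.2) give a map from level $i$ to level $i+1$ that is independent of $i$ and preserves $U$. For $U=1$, it fixes $(W,G)=(w_0,\gamma_0)$ and has a nilpotent Jacobian there. In a suitable norm, it therefore contracts a small closed ball $\mathcal B$ around this point by a factor $1/2$.

The true two-step map differs from this map by $O(\rho^{2i})$. Thus, for some $\delta>0$ and all large $i$, it sends $\mathcal B$ into itself whenever $|U-1|\le\delta$, and it changes $U$ by $O(\rho^{2i})$. Both pairs are accepted, because $\eta/\sigma$ is close to $1/\Gamma$ or $1/\gamma_0$.

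The changes in $U$ are summable. An orbit that starts at a sufficiently high level with $|U-1|<\delta/2$ and $(W,\gamma_0)\in\operatorname{int}\mathcal B$ therefore keeps $|U-1|\le\delta$ and $(W,G)\in\mathcal B$ at all later levels. It converges to $0$. The starting level can be arbitrarily high, which proves the theorem. ∎

**Remark 4.2.** The restriction on $\mathrm{tol}_{\rm curv}$ is mild. For $\gamma_0=1$ and the steps $\beta_1=\beta_2=0.1$ and $0.01$ used in [17], equation (4.1) gives $\Gamma\approx2.1$ and $\Gamma\approx6.9$.

## 5 Concluding Remarks

The convergence theorem of [17] concerns saddles of the prescribed index and is unaffected by these examples. What fails is the converse: for constant steps, no general theorem can assert that the hybrid method almost always avoids critical points of other indices. With memory one and small steps, such a statement fails even for generic energies. With any memory and a damped Newton step, it fails even for strongly concave energies. The Morse index of a computed limit should therefore be checked separately, for instance from the signs of $\lambda_k$ and $\lambda_{k+1}$.

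Two questions remain open. The energy in Theorem 4.1 is tuned to the step sizes, and we do not know whether an open set of bad energies exists for $m\ge2$ or for full memory. Also, neither theorem covers $\beta_1=\beta_2=1$.

## Appendix A. Proofs of the Technical Lemmas

### A.1 Proof of Lemma 3.1

Put $b=S/R\in(0,1)$. In the coordinate $X=(\xi+S)/R$, the map $h$ becomes $X\mapsto2X+1/X-2b$, and
$$\begin{gathered}h'=2-X^{-2},\qquad K=R^2(2X^2-3bX+1),\\ \psi=\frac1{R(X+1/X-2b)},\qquad 2\xi+S=R(2X-b).\end{gathered}\tag{A.1}$$

(i) Let $X_n$ be the orbit of $X_0$.

- If $X_0>0$, then $X_{n+1}\ge X_n+2(1-b)$, and $X_n\ge2\sqrt2-2>1/\sqrt2$ for $n\ge1$.
- If $X_0<0$, then $X_{n+1}\le2X_n$, and $X_n\le-2\sqrt2$ for $n\ge1$.

This proves escape to infinity and the assertions about signs along the orbit. It also shows that $h'(h^n(\xi))>0$ for $n\ge1$.

Near infinity, $h(\omega)=2\omega(1+O(1/\omega))$. The escape is therefore eventually geometric, uniformly on a complex neighborhood of $(\xi,S)$. It follows that $\Phi$ is analytic and nonzero, with the stated sign, and that $\Pi$ is positive and continuous. Furthermore,
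$$\partial_\xi\Phi=\prod_{n\ge0}\tfrac12h'(h^n(\xi)),$$
which has the required form.

Finally, $\partial_Sh(\omega)=-(1+\omega^2)/(\omega+S)^2<0$. Every term in the chain rule for $\partial_Sh^n$ is thus negative. Keeping only the first term gives
$$\partial_S\Phi(\xi)\le\tfrac12\,\partial_Sh(\xi)\,\partial_\xi\Phi(h(\xi))<0.$$

(ii) The four points have $X=1,-1,1/\sqrt2,3/5$. The assertions about $h$ and $\psi$ follow from (A.1). We have $K(z_1)=3R/(R+S)\in(3/2,3)$. As $S\to\infty$,
$$\frac{K(z_2)}{R^2}\to6,\qquad \frac{K(z_3)}{R^2}\to2-\frac3{\sqrt2}<-0.12,\qquad \frac{K(z_4)}{R^2}\to-\frac2{25}.$$
This proves the first line of (3.3).

Along the orbit of $z_2$, we have $|2h^n+S|\ge2^nR$. The infinite product in $\Pi(z_2)$ therefore tends to $1$, and
$$(K(z_2)-K(z_4))\Pi(z_2)\to76/75.$$
Along the orbit of $z_1$, we have $2h^n+S\ge R(1+2n(1-b))$, so
$$\sum_{n\ge1}(2h^n+S)^{-2}\le\frac1{2R^2(1-b)}=\frac{R+S}{2R}\le1.$$
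Thus $\Pi(z_1)\ge e^{-1/2}(9+R^2)^{-1/2}$, and $(K(z_1)-K(z_4))\Pi(z_1)\to\infty$. ∎

### A.2 Proof of Lemma 3.2

*One-step formulas.* For $p=(1,-\epsilon^2\xi)$, we have $Ap=(1,-\xi)$. Up to errors $O(\epsilon^2)$, formula (3.1) gives
$$F(g,p)=\frac{(K(\xi),\,\xi+S)}{1+\xi^2},\qquad \mu(\lambda)=\frac{K(\xi)-\lambda}{1+\xi^2},\qquad \tau=1.\tag{A.2}$$

For $p=(\omega,1)$, put $v=\epsilon\omega$. Then, exactly,
$$\gamma=\epsilon^2\frac{1+v^2}{1+\epsilon^2v^2},\qquad \tau=\epsilon^2\frac{\omega+S}{1+v^2},\qquad \tilde\tau=\epsilon^2\frac{S+\epsilon v}{1+\epsilon^2v^2},\tag{A.3}$$
and
$$F(g,p)=\frac{\epsilon^2}{1+v^2}\Big[(\omega+S)(\omega,1)+\frac{(1+\omega^2)(1-\epsilon Sv)}{1+\epsilon^2v^2}(1,-\epsilon v)\Big].$$
For bounded $\omega$, these formulas yield
$$F=\epsilon^2(K(\omega),\omega+S)+O(\epsilon^4),\qquad \mu(\lambda)=\epsilon^2(2\omega+S)+O(\epsilon^4).\tag{A.4}$$
For large $|\omega|$ and bounded $v$, they yield
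$$F=\frac{\big(v^2(2+O(1/\omega)),\ \epsilon v(1-v^2+O(1/\omega))\big)}{1+v^2},\qquad \mu(\lambda)=\frac{\epsilon v\,(2+O(1/\omega))}{1+v^2}.\tag{A.5}$$

(i) For $1\le n<T$, write $[p_n]=[(\omega_n,1)]$ and $v_n=\epsilon\omega_n$. By (A.2), (A.4) and Lemma 3.1, $\omega_n\to h^n(\xi)$ uniformly for each fixed $n$.

Choose $n_0$ so that $|h^{n_0}(\xi)|$ is large throughout the neighborhood. For $n\ge n_0$, and as long as $|v_n|\le1/4$, formula (A.5) gives
$$|\omega_{n+1}|\ge\tfrac32|\omega_n|,\qquad v_{n+1}=\frac{2v_n}{1-v_n^2}+O(\epsilon).$$
The angles $\vartheta_n=\arctan v_n$ thus satisfy $\vartheta_{n+1}=2\vartheta_n+O(\epsilon)$. For $n\ge n_1\ge n_0$ in this range,
$$2^{-n}\vartheta_n/\epsilon=2^{-n_1}\vartheta_{n_1}/\epsilon+O(2^{-n_1}).\tag{A.6}$$
In particular, $\vartheta_n=O(2^{n-L})$. The range therefore extends to $n=L-j_0$ for a fixed large $j_0>-J$. Letting $L\to\infty$ and then $n_1\to\infty$ in (A.6), we obtain
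$$\vartheta_{L-j_0}\to2^{-j_0}\zeta\Phi(\xi)$$
uniformly.

Only $J+j_0$ steps remain. At the resonant triple, $\tan(2^i\zeta\Phi)$ is finite and nonzero for $-j_0\le i<J$. After shrinking the neighborhood, (A.5) therefore gives $v_{L+i}\to\tan(2^i\zeta\Phi)$ for these $i$. One further step gives the limit of $\Theta^L$.

These estimates also show that $1+|\omega_n|\asymp2^n$ for $1\le n<T$, with constants independent of $L$. By (A.4) and (A.5),
$$\|p_{n+1}\|\asymp4^{n-L},\qquad p_{n+1,2}=O(\epsilon2^{n-L})\qquad(1\le n<T).\tag{A.7}$$
Hence $\psi^L=p_{1,2}+O(\epsilon)\to\psi(\xi)$. No denominator used above vanishes, so $\Theta^L$ and $\psi^L$ are holomorphic.

(ii) By (A.2) and (A.7), the quantities $\|p_1\|$, $\|p_T\|$ and $\sum_{n=1}^T\|p_n\|$ are all of order one. Write (3.2) as
$$\hat e_{n+1}=\hat\mu_n\hat e_n+f_n,\qquad \hat\mu_n=\mu_n(\lambda)\frac{\|p_n\|}{\|p_{n+1}\|},\qquad f_n=\frac{\gamma_n(1-\tau_np_{n,1})}{\|p_{n+1}\|}.$$
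Both coefficients are unchanged by a positive rescaling of $p_n$. From (A.2),
$$\hat\mu_0\to\frac{K(\xi)-\lambda}{\sqrt{K(\xi)^2+(\xi+S)^2}},\qquad f_0=O(\epsilon^2).$$

Let $1\le n<T$. Since $g^\top p_n>0$, the vector $p_n$ is a positive multiple of $\operatorname{sgn}(\omega_n+S)(\omega_n,1)$. We use the identity
$$K(\omega)^2+(\omega+S)^2=(1+\omega^2)\big(1+(2\omega+S)^2\big).$$
Together with (A.4) and the signs in Lemma 3.1(i), it gives, for each fixed $n$,
$$\hat\mu_n\to\big(1+(2h^n(\xi)+S)^{-2}\big)^{-1/2}.$$
For large $n$, (A.5) gives $\hat\mu_n=1+O(2^{-n})$ uniformly in $L$. All products of consecutive $\hat\mu_n$ with $n\ge1$ thus lie between two positive constants, and
$$\mathcal M:=\prod_{n=0}^{T-1}\hat\mu_n\to(K(\xi)-\lambda)\Pi(\xi).$$

By (A.3), the numerator of $f_n$ equals $\epsilon^2(1-\epsilon Sv_n)/(1+\epsilon^2v_n^2)$. Hence $f_n$ is positive and of order $4^{-n}$ for $n\ge1$. The solution with $\hat e_0=0$ therefore has $\hat e_1=O(\epsilon^2)$, and $\hat e_n$ lies between two positive constants for $2\le n\le T$. This gives the bounds on $\mathcal N$ and $\mathcal N'$. The homogeneous solution gives
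$$\mathcal W=\sum_{n=1}^T\|p_n\|\prod_{i=n}^{T-1}\hat\mu_i^{-1}\asymp1.$$
This proves (3.4). ∎

### A.3 Proof of Lemma 3.3

*Step 1: four resonant curves.* Fix $S_0$ for which (3.3) holds. For $S$ near $S_0$, keep $z_3(S)=R/\sqrt2-S$ and put
$$\zeta(S)=\pi/\Phi(z_3(S))>0.$$
Then $(z_3(S),S,\zeta(S))$ is resonant.

For $t=1,2,4$, we have $\partial_\xi\Phi(z_t)\ne0$. An arbitrarily small displacement of $z_t$ therefore makes $(z_t,S_0,\zeta(S_0))$ resonant. We continue the displaced point to an analytic curve $z_t(S)$ by keeping $\zeta(S)\Phi(z_t(S))$ constant. Small displacements preserve the strict inequalities in Lemma 3.1(ii).

Put $\psi_t(S)=\psi(z_t(S))$. The slopes $z_t'(S_0)$ remain bounded as the displacements tend to zero. At the original points $z_1$ and $z_2$, we have $\partial_\xi\psi=0$ and $\partial_S\psi=1/(1+\xi^2)>0$. We may therefore also arrange that
$$\psi_1'(S_0)>0,\qquad \psi_2'(S_0)>0.$$

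Apply Lemma 3.2 at the four resonant triples, with an interval of $\lambda$ that contains $K(z_4)$ and $K(z_1)$ in its interior. The constants denoted by $C$ below depend only on the choices made so far.

*Step 2: the itinerary.* Let $W$ be the word consisting of $\ell_1$ letters $1$ followed by $\ell_2$ letters $2$, and put $\ell=\ell_1+\ell_2$. We use the cyclic word
$$t_0t_1\cdots t_{q-1}=3\,W\,4\,W,\qquad q=2\ell+2.$$
Its limiting drift is
$$D_\ell(S)=\psi_3(S)+\psi_4(S)+2\ell_1\psi_1(S)+2\ell_2\psi_2(S).$$
Let $\ell\to\infty$ with $\ell_2/\ell_1\to-\psi_1(S_0)/\psi_2(S_0)>0$. Then $D_\ell/(2\ell)$ converges in $C^1$ to a function that vanishes at $S_0$ with positive derivative. Hence $D_\ell$ has a simple zero $S_\ell\to S_0$. We fix $\ell$ large enough for this and for Step 5, and then let $L\to\infty$.

*Step 3: closing the cycle.* Let $\Theta_i^L$ and $\psi_i^L$ be the functions of Lemma 3.2 for the letter $t_i$, evaluated at $(\xi_i,S,\zeta)$. With $\xi_q=\xi_0$, consider the equations
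$$\Theta_i^L+\epsilon\xi_{i+1}=0\quad(0\le i<q),\qquad \partial_\xi\Theta_0^L=0,\qquad \sum_{i=0}^{q-1}\psi_i^L=0\tag{A.8}$$
in the $q+2$ unknowns $\xi_0,\dots,\xi_{q-1},S,\zeta$. The first $q$ equations say that each excursion ends on the line where the next one starts. The orientations agree because $g^\top p_n>0$. The next equation gives assertion (i), and the last gives $D=0$.

By Lemma 3.2 and Cauchy's estimates, (A.8) converges in $C^1$ to a system that is solved by
$$S=S_\ell,\qquad \zeta=\zeta(S_\ell),\qquad \xi_i=z_{t_i}(S_\ell).$$
This solution is nondegenerate. Indeed, consider a vector in the kernel of the limiting Jacobian.

- The criticality equation gives $\delta\xi_0=z_3'\,\delta S$, since $h''(z_3)\ne0$.
- The equation with $i=0$ then gives $\delta\zeta=\zeta'\,\delta S$, since $\Phi(z_3)\ne0$.
- The equations with $i\ge1$ give $\delta\xi_i=z_{t_i}'\,\delta S$, since $\partial_\xi\Phi(z_{t_i})\ne0$.
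- The last equation becomes $D_\ell'(S_\ell)\,\delta S=0$, so the vector is zero.

For large $L$, (A.8) therefore has real solutions converging to this solution. They define cycles of period $N=qL+O(q)$ with $0<c\le Cq$. In an excursion with letter $2$, the first image has $\omega_1<-S$ by Lemma 3.1(i). This proves (iv).

*Step 4: the derivative of the drift.* By (i), the cycle can be continued in $S$ with $L$ and $\zeta$ fixed. Differentiating the first $q$ equations of (A.8) gives
$$\epsilon\xi_{i+1}'=-\partial_\xi\Theta_i^L\,\xi_i'-\partial_S\Theta_i^L.$$
The coefficients $-\partial_\xi\Theta_i^L$ and $-\partial_S\Theta_i^L$ converge to positive multiples of $\partial_\xi\Phi(z_{t_i})$ and $\partial_S\Phi(z_{t_i})$.

Since $\partial_\xi\Theta_0^L=0$, the quantity $\epsilon\xi_1'$ has a negative limit. By induction, $\epsilon^i\xi_i'$ has a finite nonzero limit for $1\le i\le q$. The sign changes exactly once, at the letter $4$. Thus $\epsilon^q\xi_0'=\epsilon^q\xi_q'$ has a positive limit, while $\epsilon^q\xi_i'\to0$ for $1\le i<q$. It follows that
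$$\epsilon^q\frac{dD}{dS}\to\psi'(z_3)\lim_{L\to\infty}\epsilon^q\xi_0'>0.$$
This proves (ii).

*Step 5: the additional eigenvalues.* Let $\lambda_-$ be the zero of $\mu_n$ at the start of the excursion with letter $4$. Let $\lambda_+$ be the corresponding zero for one excursion with letter $1$. By (A.2),
$$\lambda_-\to K(z_4)<0,\qquad \lambda_+\to K(z_1)>1.$$
In both cases $\prod_n\mu_n=0$. We determine the sign of $\sum_ne_n$ by applying (3.4) to successive excursions.

Take $\lambda=\lambda_-$. By (3.3), there is $\theta_1>1$, independent of $\ell$ and $L$, such that $\mathcal M\ge\theta_1$ for the letters $1$ and $2$. For the letter $3$, we have $\mathcal M\le-1/C$.

The letter $4$ has $\mathcal M=0$ and ends with $\hat e\ge1/C$. Each letter of the following word $W$ multiplies $\hat e$ by at least $\theta_1$, so this word ends with a value $Y\ge\theta_1^\ell/C$. Summing a geometric series shows that the letter $4$ and this word together contribute at most $C(Y+\ell)\le C'Y$ to $\sum_ne_n$.

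For large $\ell$, the letter $3$ then produces $\hat e\le-Y/(2C)$. Through the second word $W$, the value stays negative, and each letter multiplies its modulus by at least $\theta_2=(1+\theta_1)/2$. All these excursions make negative contributions, and the last contributes at most $-\theta_2^{\ell-1}Y/C'$. Hence
$$\sum_ne_n\le\big(C'-\theta_2^{\ell-1}/C'\big)Y<0$$
for large $\ell$.

Now take $\lambda=\lambda_+$. The letters $1$ have $\mathcal M\to0$. For the letters $2$, the limit of $\mathcal M$ lies in a fixed compact subinterval of $(0,1)$, because
$$0<(K(z_2)-K(z_1))\Pi(z_2)<K(z_2)\Pi(z_2)<1.$$
The letters $3$ and $4$ have $|\mathcal M|\le C$.

One letter has $\mathcal M=0$ exactly. For fixed $\ell$, the values of $\hat e$ between excursions therefore stay bounded as $L\to\infty$. Every letter $1$ consequently ends with $\hat e=\mathcal N+o(1)$ and contributes $\mathcal N'+o(1)$. The subsequent letters $2$ keep $\hat e$ positive and bounded independently of $\ell$. Thus each of the $2\ell$ letters $1$ and $2$ contributes at least $1/(2C)$, while the letters $3$ and $4$ together contribute at least $-C'$. Hence
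$$\sum_ne_n\ge\ell/C-C'>0$$
for large $\ell$.

In both cases, $(\lambda-1)\sum_ne_n>0$. This proves (iii). ∎
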